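\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathbb H}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U_\gamma}
\newcommand{\En}{\widehat E_n}
\newcommand{\bs}{\beta^{\ast}}
\newcommand{\eff}{\varphi_{\rm eff}}
\newcommand{\var}{\operatorname{var}}
\title{\bf The Sharp Efficiency Bound for G-estimation with Invalid Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many instrumental variable analyses assume that at least $\gamma$ of $K$ candidate instruments are valid, without specifying which. Sun, Liu and Tchetgen Tchetgen estimate the causal effect in this setting from interactions of order at least $K-\gamma+1$, and derive an efficiency bound for the resulting moment conditions. We determine the efficiency bound under the assumption itself. If $v$ candidates are in fact valid, a regular estimator exists if and only if the effect is identified and the exposure regression has an interaction among $v-\gamma+1$ valid instruments. The new bound never exceeds the earlier one, and is generically smaller as soon as one candidate is invalid. It can be finite when the earlier bound is infinite, and it equals the oracle bound when $v=\gamma$. We attain it without knowledge of the valid instruments or their number, both for dependent discrete instruments and, with no smoothness conditions, for independent continuous ones. For discrete instruments we also give a confidence set that is uniformly valid without any identification, strength or separation condition, yet asymptotically equals the efficient Wald interval.
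\end{abstract}

\section{Introduction}

Mendelian randomization uses genetic variants as instrumental variables (IVs) to learn the effect of an exposure on an outcome when the two may share unmeasured causes. A variant serves this purpose if (a) it predicts the exposure, (b) it is unrelated to those unmeasured causes, and (c) it acts on the outcome through the exposure alone. Population structure threatens (b) and pleiotropy threatens (c). An analyst with $K$ candidates may therefore be prepared to assert that at least $\gamma$ of them satisfy (b) and (c), while being unable to vouch for any particular one.

A large literature, reviewed by \citet{review}, treats this problem in linear models. The effect can be estimated under a majority rule \citep{han,kang16,wind} or a plurality rule \citep{guo18}. Methods that select the valid instruments can match an oracle at each fixed law, but their intervals lose coverage when a violation is too small to detect \citep{leeb,guo23}. \citet{kang22} and \citet{guo23} restore uniform coverage with intervals that are in general longer. \citet{tsci} exploit a nonlinear exposure model, and choose among forms of violation under a separation condition. \citet{yang} give pointwise valid tests that adapt to the number of correct causal models.

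The closest work to ours is \citet{sun}. They allow arbitrary direct effects of the invalid instruments, and observe that a centered product of more than $K-\gamma$ independent candidates always contains a valid one. Such products yield regular g-estimators with no selection step, and their Theorem 2 gives a variance bound $\mathcal V_\gamma$ for these moment conditions. The approach has since been extended to many weak interactions under additive direct effects \citep{zhang}, to invalid proxies \citep{yu}, and to general projections \citep{chen}. The efficiency calculations of \citet{sun}, \citet{yu} and \citet{chen} all refer to a space of moment conditions fixed in advance. This can be costly: with $K=10$ and $\gamma=4$, only interactions of order seven or more are used.

In this paper we find the efficiency bound in the union model, which assumes only that at least $\gamma$ candidates are valid. The bound depends on the true valid set, and the order of interaction it requires is $v-\gamma+1$, where $v$ is the size of that set. The reason is that each instrument shown to be invalid uses up one of the $K-\gamma$ violations that the analyst has allowed. Overlooking an invalid instrument costs precision but causes no bias. Theorem~\ref{th:bound} gives the bound, all influence functions, and a necessary and sufficient condition for a regular estimator to exist. Theorems~\ref{th:est} and~\ref{th:cont} attain the bound, and Theorem~\ref{th:ci} combines this efficiency with uniform coverage. In particular, $\mathcal V_\gamma$ can be improved upon by regular, asymptotically linear estimators with the same robustness to invalid instruments. In the simulation design of \citet{sun}, the asymptotic variance falls by a factor of 273 with three valid instruments and 3895 with two.

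\section{Preliminaries}
\subsection{Data and notation}

We observe $n$ independent copies of $O=(Y,A,Z)\sim P$, with outcome $Y$, exposure $A$ and candidate instruments $Z=(Z_1,\dots,Z_K)\in\mathcal Z=\prod_k\mathcal Z_k$. The integers $1\le\gamma\le K$ are fixed, $[K]=\{1,\dots,K\}$, and $\En$ is the sample average. Put
\[
m(z)=E(A\mid Z=z),\qquad r_\beta(z)=E(Y-\beta A\mid Z=z).
\]
For $\alpha\subseteq[K]$, let $\F_\alpha$ be the space of functions of $z$ that depend only on $z_{-\alpha}=(z_k:k\notin\alpha)$. Writing $\F_k=\F_{\{k\}}$, we have $\F_\alpha=\bigcap_{k\in\alpha}\F_k$. Candidate $k$ is \emph{irrelevant} if $m\in\F_k$.

Let $Q_k$ average a function over $z_k$ with respect to the marginal law of $Z_k$, and let $\Delta_k=1-Q_k$. These operators are idempotent and commute. Their products over $k\in T$ are denoted $Q_T$ and $\Delta_T$. A function $g$ has an \emph{interaction among $T$} if $\Delta_Tg\ne0$. For binary instruments, this says that the mixed difference of $g$ in the coordinates $T$ is nonzero at some level of the other coordinates. For $T=\{k\}$ it says only that $g$ depends on $z_k$.

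\subsection{Causal model}

We use the causal model of \citet{sun}, which goes back to \citet{holland} and \citet{small}. Let $Y(a,z)$ be the potential outcomes, with $Y=Y(A,Z)$, and let $0$ denote a reference level of $Z$.

\begin{assumption}\label{as:1}
For some $\bs\in\mathbb R$ and some function $\psi$, we have $Y(a,z)=Y(0,0)+\bs a+\psi(z)$ for all $a$ and $z$.
\end{assumption}

The instruments in $\alpha$ satisfy (b) and (c) if both $E\{Y(0,0)\mid Z=\cdot\,\}$ and $\psi$ lie in $\F_\alpha$. Their sum $r_{\bs}$ then lies in $\F_\alpha$. The union model for the observed data is accordingly
\[
\U=\{(\beta,P):|V(\beta,P)|\ge\gamma\},\qquad V(\beta,P)=\{k:r_\beta\in\F_k\}.
\]
The causal assumptions imply nothing further, since any pair in $\U$ arises from the potential outcomes $Y(a,z)=Y+\beta(a-A)$. Thus $\bs$ is \emph{identified at $P$} exactly when no other $\beta$ has $|V(\beta,P)|\ge\gamma$. This is the nonlinear form of the criterion in \citet{kang16}.

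Throughout, $(\bs,P)\in\U$, and we write
\[
V=V(\bs,P),\quad v=|V|,\quad r=r_{\bs},\quad \varepsilon=Y-\bs A-r(Z),\quad \sigma^2(Z)=E(\varepsilon^2\mid Z).
\]
We call the members of $V$ valid. This includes any candidate whose violations of (b) and (c) cancel exactly. Until Section~\ref{sec:ext} we impose the following condition, which allows dependent instruments.

\begin{assumption}\label{as:2}
Each $\mathcal Z_k$ is finite with at least two points, $E(Y^2+A^2)<\infty$, and $\Pr(Z=z)>0$ and $\sigma^2(z)>0$ for every $z\in\mathcal Z$.
\end{assumption}

\subsection{Prior work on identification and efficiency}

Suppose that the instruments are binary and independent, with means $\mu_k$. Let $D$ collect the products $D_T=\prod_{k\in T}(Z_k-\mu_k)$ with $|T|>K-\gamma$. Theorem 1 of \citet{sun} identifies $\bs$ from
\begin{equation}\label{eq:sun}
E\{D(Y-\beta A)\}=0,\qquad\text{provided that}\quad E(DA)\ne0 .
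\end{equation}
Their Theorem 2 gives the bound
\begin{equation}\label{eq:sunbound}
\mathcal V_\gamma=\{E(AD^{\top})E(GG^{\top})^{-1}E(DA)\}^{-1},
\end{equation}
where $G$ has entries $G_T=D_T\{Y-\bs A+\sum_{\emptyset\ne\alpha\subseteq T}(-1)^{|\alpha|}E(Y-\bs A\mid Z_{-\alpha})\}$. That theorem is stated for the model defined by \eqref{eq:sun}, and we do not dispute it there. However, \eqref{eq:sun} only requires $r$ to be a polynomial of degree at most $K-\gamma$. The union model requires $r$ to involve at most $K-\gamma$ variables in total, which is a stronger restriction when $\gamma<K$.

\section{Efficient multiply robust estimation with invalid instruments}
\subsection{Framework}

Think of a set $U\subseteq[K]$ with $|U|\ge\gamma$ as the candidates that have not been ruled out. Define
\[
\N(U)=\sum_{\alpha\subseteq U,\,|\alpha|=\gamma}\F_\alpha,\qquad
\HH(U)=\{h:E\{h(Z)g(Z)\}=0\text{ for all }g\in\N(U)\}.
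\]
The space $\HH(U)$ grows as $U$ shrinks, and $\HH([K])$ is the space of index functions used by \citet{sun}.

\begin{proposition}\label{pr:space}
Suppose Assumption~\ref{as:2} holds and $|U|\ge\gamma$.
\begin{enumerate}
\item[(i)] A function $g$ lies in $\N(U)$ if and only if $\Delta_Tg=0$ for every $T\subseteq U$ with $|T|=|U|-\gamma+1$.
\item[(ii)] For independent binary instruments, $\HH(U)$ is spanned by the $D_T$ with $|T\cap U|>|U|-\gamma$.
\item[(iii)] If $U\supseteq V$, then $E\{h(Z)(Y-\bs A)\}=0$ for all $h\in\HH(U)$.
\end{enumerate}
\end{proposition}

Give functions of $Z$ the inner product $\langle f,g\rangle=E(fg/\sigma^2)$, with norm $\|\cdot\|$ and distance $d$. Let $R_Uf$ be the residual of $f$ after projection onto $\N(U)$. The information in the moment conditions indexed by $\HH(U)$ is
\begin{equation}\label{eq:info}
\I(U)=\|R_Um\|^2=\min_{g\in\N(U)}E\left[\frac{\{m(Z)-g(Z)\}^2}{\sigma^2(Z)}\right].
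\end{equation}

\subsection{Regular estimability and semiparametric efficiency bound}

We require an estimator to be stable under all local perturbations within the union model. These include perturbations that give small direct effects to some of the valid instruments.

\begin{definition}\label{def:reg}
A \emph{local sequence} at $P$ consists of pairs $(\beta_n,P_n)\in\U$ such that $\beta_n$ and $E_{P_n}(Y^2+A^2)$ are bounded and, for some score $S\in L_2(P)$,
\[
\int\{n^{1/2}(dP_n^{1/2}-dP^{1/2})-\tfrac12S\,dP^{1/2}\}^2\to0 .
\]
An estimator $\widehat\beta$ is \emph{regular} at $P$ if, under sampling from $P_n$, $n^{1/2}(\widehat\beta-\beta_n)$ converges in distribution to the same limit for every local sequence. It is \emph{asymptotically linear} with influence function $\varphi$ if $\widehat\beta-\bs=\En\varphi+o_p(n^{-1/2})$ under $P$, where $E\varphi=0$ and $E\varphi^2<\infty$.
\end{definition}

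\begin{theorem}\label{th:bound}
Suppose $(\bs,P)\in\U$ satisfies Assumption~\ref{as:2}.
\begin{enumerate}
\item[(i)] A regular estimator at $P$ exists if and only if $\bs$ is identified at $P$ and
\begin{equation}\label{eq:cond}
\Delta_Tm\ne0\quad\text{for some }T\subseteq V\text{ with }|T|=v-\gamma+1 .
\end{equation}
Condition \eqref{eq:cond} is equivalent to $\I(V)>0$.
\item[(ii)] Under the conditions in (i), an asymptotically linear estimator is regular at $P$ if and only if its influence function is $h(Z)\varepsilon$ for some $h\in\HH(V)$ with $E\{h(Z)A\}=1$. The smallest variance in this class is $1/\I(V)$, attained by
\[
\eff(O)=\frac{(R_Vm)(Z)\,\varepsilon}{\I(V)\,\sigma^2(Z)} .
\]
\item[(iii)] The limiting distribution function $L$ of any estimator that is regular at $P$ satisfies
\begin{equation}\label{eq:spread}
L^{-1}(p')-L^{-1}(p)\ge\I(V)^{-1/2}\{\Phi^{-1}(p')-\Phi^{-1}(p)\}\qquad(0<p<p'<1),
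\end{equation}
where $\Phi$ is the standard normal distribution function. In particular, $L$ has variance at least $1/\I(V)$.
\end{enumerate}
Parts (i) and (iii) are unchanged if the law of $Z$ is known, or is known to be a product law.
\end{theorem}

Parts (i) and (iii) assume neither asymptotic linearity nor moments of the limit. The next result compares the bound with \eqref{eq:sunbound}, and with the bound $1/d(m,\F_V)^2$ of an oracle who is told that all members of $V$ are valid \citep{chamberlain,robins94}.

\begin{corollary}\label{co:compare}
Suppose Assumption~\ref{as:2} holds.
\begin{enumerate}
\item[(i)] For independent binary instruments, $E(DA)\ne0$ if and only if $\I([K])>0$, and then $\mathcal V_\gamma=1/\I([K])$.
\item[(ii)] If $\I([K])>0$, then $\bs$ is identified, \eqref{eq:cond} holds, and fewer than $\gamma$ candidates are irrelevant.
\item[(iii)] We have $\I(V)-\I([K])=\|R_Vm-R_{[K]}m\|^2$. Given $V\ne[K]$, $\sigma^2$ and the law of $Z$, this is positive for all $m$ outside a proper linear subspace.
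\item[(iv)] If $v=\gamma$, then $1/\I(V)$ is the oracle bound, and identification alone implies \eqref{eq:cond}.
\end{enumerate}
\end{corollary}

\begin{example}\label{ex:1}
Let $K=3$ and $\gamma=2$, with independent binary instruments and $m(z)=z_1+z_2+z_3$. Any two pairs of candidates share a relevant member, so $\bs$ is always identified. There are no interactions, so $E(DA)=0$ and \eqref{eq:sun} carries no information. If $Z_3$ is invalid, Theorem~\ref{th:bound} shows that regular estimation with the oracle variance is possible. If all three candidates are valid, it shows that no regular estimator exists.
\end{example}

\begin{remark}
For fixed $\gamma$, $m$, $\sigma^2$ and law of $Z$, the bound increases with the valid set. At a law with $v$ valid instruments, any $v-\gamma$ of them may acquire undetectably small direct effects, and a regular estimator must be insensitive to each such change. Hence $\mathcal V_\gamma$ is the worst case of the bound, reached when every candidate is valid.
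\end{remark}

\begin{remark}
The tangent set of $\U$ is a union of linear spaces, and is not convex when $v>\gamma$. The role of the linear span for such sets is due to \citet{vdv89}; see \citet{rr} for unions of nuisance models. Our proof of \eqref{eq:spread} adapts the argument behind the spread inequality of \citet{klaassen}. The impossibility statement is in the spirit of \citet{vdv91} and \citet{hirano}. What is new is the form of the bound for invalid instruments, and its attainment at all laws by one procedure.
\end{remark}

\subsection{G-estimation via screening and two-stage least squares}

Let $\widehat m(z)$ and $\widehat r_\beta(z)$ be the sample means of $A$ and $Y-\beta A$ in the cell $Z=z$. Let $\widehat\sigma^2_\beta(z)$ be the sample variance of $Y-\beta A$ in that cell, plus $1/n$. The inner product $\langle f,g\rangle_\beta=\En(fg/\widehat\sigma_\beta^2)$ has norm $\|\cdot\|_\beta$, distance $d_\beta$ and residual operators $\widehat R_{U,\beta}$. Define
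\[
\widehat V(\beta,t)=\{k:n^{1/2}d_\beta(\widehat r_\beta,\F_k)\le t\}.
\]
Fix thresholds $\lambda_n\to\infty$ with $\lambda_n=o(n^{1/2})$.

\medskip\noindent{\it Step 1.} For each $k$, form the quadratic $\beta\mapsto\min_{g\in\F_k}\En(\widehat r_\beta-g)^2$. Let $\widetilde\beta$ minimize the sum of the $\gamma$ smallest of these quadratics over $|\beta|\le\log n$.

\medskip\noindent{\it Step 2.} Retain the candidates $\widehat V=\widehat V(\widetilde\beta,\lambda_n)$.

\medskip\noindent{\it Step 3.} Compute $\widehat e=\widehat R_{\widehat V,\widetilde\beta}\,\widehat m$, and let $\widehat\beta$ solve $\En\{\widehat e(Z)(Y-\beta A)/\widehat\sigma^2_{\widetilde\beta}(Z)\}=0$.

\medskip\noindent
Set $\widehat\beta=0$ if a cell is empty, $|\widehat V|<\gamma$ or $\widehat e=0$. Step 3 is weighted two-stage least squares with a saturated first stage and a basis of $\N(\widehat V)$ as controls. For binary instruments, one basis consists of the monomials $\prod_{k\in T}Z_k$ with $|T\cap\widehat V|\le|\widehat V|-\gamma$.

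\begin{theorem}\label{th:est}
Suppose Assumption~\ref{as:2} holds, $\bs$ is identified at $P$, and \eqref{eq:cond} holds. Then $\widehat\beta$ is regular at $P$ and asymptotically linear with influence function $\eff$. Moreover, $\|\widehat e\|^2_{\widetilde\beta}\to\I(V)$ in probability.
\end{theorem}

The usual post-selection estimators treat every retained instrument as valid, and are therefore biased by small violations. Step 3 assumes only that $\gamma$ of the retained instruments are valid. This remains true along every local sequence.

\subsection{Uniformly valid inference}

Regularity concerns $n^{-1/2}$-neighborhoods of a fixed law. It does not cover violations close to the screening threshold, or weak interactions. We handle both by inverting a test. Fix $\delta\in(0,1)$, and put $q=\Phi^{-1}(1-\delta/2)$ and $\nu_\alpha=|\mathcal Z|-\dim\F_\alpha$. Given $\beta$ and a threshold $t$, let $U=\widehat V(\beta,t)$. Reject $\beta$ if $|U|<\gamma$. Otherwise put $\widehat e=\widehat R_{U,\beta}\widehat m$ and proceed as follows.
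\begin{enumerate}
\item[(S)] If $n^{1/2}\|\widehat e\|_\beta>t$, accept when $n^{1/2}|\langle\widehat e,\widehat r_\beta\rangle_\beta|\le q\|\widehat e\|_\beta$.
\item[(W)] If $n^{1/2}\|\widehat e\|_\beta\le t$, accept when $n\,d_\beta(\widehat r_\beta,\F_\alpha)^2\le\chi^2_{\nu_\alpha,1-\delta}$ for some $\alpha\subseteq U$ with $|\alpha|=\gamma$.
\end{enumerate}
Let $\mathcal C_n$ be the set of $\beta$ accepted for at least one $t\in[\lambda_n,2\lambda_n]$, with $\mathcal C_n=\mathbb R$ if a cell is empty. Only finitely many distinct tests arise for each $\beta$.

Branch (W) is the union of \citet{ar} tests proposed by \citet{kang22}, applied to cell means. Switching at a diverging threshold follows \citet{andrewssoares} and \citet{andrewscheng}. The window of thresholds removes the effect of selection, because along any sequence of laws there is a subsequence on which some threshold makes every decision asymptotically deterministic.

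For $M<\infty$, let $\mathcal P(M)$ consist of the pairs $(\bs,P)\in\U$ such that, in every cell, $\Pr(Z=z)$ and $\sigma^2(z)$ are at least $1/M$, while $E(\varepsilon^4\mid Z=z)$ and $\var(A\mid Z=z)$ are at most $M$.

\begin{theorem}\label{th:ci}
\begin{enumerate}
\item[(i)] For every $M$,
\[
\liminf_{n\to\infty}\ \inf_{(\bs,P)\in\mathcal P(M)}\Pr\nolimits_P(\bs\in\mathcal C_n)\ge1-\delta .
\]
\item[(ii)] Suppose Assumption~\ref{as:2} holds, $\bs$ is identified at $P$, and fewer than $\gamma$ candidates are irrelevant. Then $\sup_{\beta\in\mathcal C_n}|\beta-\bs|=O_p(n^{-1/2})$, where an empty supremum is zero.
\item[(iii)] Suppose in addition that \eqref{eq:cond} holds, and let $\mathcal W_n(x)=\{\beta:|\beta-\widehat\beta|\le x\{n\I(V)\}^{-1/2}\}$. For every $\eta>0$, with probability tending to one,
\[
\mathcal W_n(q-\eta)\subseteq\mathcal C_n\subseteq\mathcal W_n(q+\eta).
\]
\end{enumerate}
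\end{theorem}

The class in (i) contains unidentified laws, arbitrarily weak instruments and arbitrarily small violations. By Corollary~\ref{co:compare}, the rank condition in \eqref{eq:sun} implies the identification and relevance conditions of (ii) and (iii). When $v=\gamma$, part (iii) gives the oracle length. Part (ii) gives the parametric rate even where no regular estimator exists, as in Example~\ref{ex:1}.

\section{Numerical Comparison}

The bounds have closed forms in the simulation design of \citet{sun}. There $K=5$, $\gamma=2$, $\sigma^2=1$, and the instruments are independent Bernoulli$(0.8)$. All main effects and interactions in the exposure model have coefficient $C$. Reading the interactions as uncentered products gives $m(z)=C\{\prod_k(1+z_k)-1\}$. Expanding $\prod_k\{1.8+(z_k-0.8)\}$ and applying Proposition~\ref{pr:space}(ii) yields
\[
\I(V)=C^2\,3.4^{5-v}\,0.16^{v-1}(3.24v+0.16).
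\]
Table~\ref{tab:1} evaluates this formula. Their designs have $v=2$ or $v=3$. The entries are exact asymptotic quantities up to rounding, and involve no simulation.

\begin{table}[ht]
\centering
\caption{Information for $\bs$, divided by $C^2$, when $K=5$ and $\gamma=2$.}\label{tab:1}
\medskip
\begin{tabular}{ccccc}
\toprule
$v$ & $1/\mathcal V_\gamma$ & $\I(V)$ & Oracle & Variance ratio $\mathcal V_\gamma\I(V)$\\
\midrule
2 & 0.0107 & 41.8 & 41.8 & 3895\\
3 & 0.0107 & 2.92 & 61.2 & 273\\
4 & 0.0107 & 0.183 & 79.7 & 17\\
5 & 0.0107 & 0.0107 & 97.3 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Extensions}\label{sec:ext}
\subsection{Continuous candidate instruments}

Under independence, the instruments may have arbitrary distributions and the regression functions need only be measurable.

\begin{assumption}\label{as:3}
The variables $Z_1,\dots,Z_K$ are real valued and independent, $E(Y^4+A^4\mid Z)$ is bounded, and $\sigma^2(Z)$ is bounded away from zero.
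\end{assumption}

All function spaces are now subspaces of $L_2(P)$, and local sequences are required to have independent instruments.

\begin{theorem}\label{th:cont}
Parts (i) and (iii) of Theorem~\ref{th:bound} hold with Assumption~\ref{as:3} in place of Assumption~\ref{as:2}. There is a single estimator, depending only on $\gamma$ and the data, that is regular and asymptotically linear with influence function $\eff$ at every such law at which $\bs$ is identified and \eqref{eq:cond} holds.
\end{theorem}

The estimator is constructed in the Supplementary Material. It solves a $U$-statistic equation that is exactly unbiased once the screening is correct, so its nuisance functions need no rate of convergence.

\subsection{Measured baseline covariates}

A covariate $X$ with finite support can be included as an extra coordinate of $Z$ that is never counted as a candidate. Then $\F_\alpha$ consists of the functions of $(Z_{-\alpha},X)$. If Assumption~\ref{as:2} holds for the cells of $(Z,X)$, Theorems~\ref{th:bound}--\ref{th:ci} and their proofs are unchanged.

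\section{Discussion}

The cost of not knowing the valid instruments is governed by the excess $v-\gamma$ of their number over the analyst's lower bound. When that bound is exact and the effect is identified, there is no first-order cost.

Several limitations remain. We hold $K$ fixed, and the procedure of Section 3 needs enough observations in every cell. The efficiency statements are pointwise in $P$. Finite-sample gains will depend on $\lambda_n$ and on how detectable the violations are, and we have not studied them. Theorem~\ref{th:bound} concerns regular estimators, so when $v>\gamma$ it does not exclude irregular estimators with smaller risk. Finally, we do not treat dependent continuous instruments or continuous covariates.

\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1949)]{ar} Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. {\em Ann. Math. Statist.}, 20:46--63.
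\bibitem[Andrews and Cheng(2012)]{andrewscheng} Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. {\em Econometrica}, 80:2153--2211.
\bibitem[Andrews and Soares(2010)]{andrewssoares} Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. {\em Econometrica}, 78:119--157.
\bibitem[Chamberlain(1987)]{chamberlain} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\em J. Econometrics}, 34:305--334.
\bibitem[Chen and Cui(2026)]{chen} Chen, S. and Cui, Y. (2026). Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705.
\bibitem[Guo(2023)]{guo23} Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. {\em J. R. Statist. Soc. B}, 85:959--985.
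\bibitem[Guo et~al.(2018)]{guo18} Guo, Z., Kang, H., Cai, T. T., and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. {\em J. R. Statist. Soc. B}, 80:793--815.
\bibitem[Guo et~al.(2026)]{tsci} Guo, Z., Zheng, M., and B\"uhlmann, P. (2026). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. {\em J. Mach. Learn. Res.}, 27:1--67.
\bibitem[Han(2008)]{han} Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. {\em Economics Letters}, 101:285--287.
\bibitem[Hirano and Porter(2012)]{hirano} Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. {\em Econometrica}, 80:1769--1790.
\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\em Ann. Math. Statist.}, 19:293--325.
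\bibitem[Holland(1988)]{holland} Holland, P. W. (1988). Causal inference, path analysis and recursive structural equations models. {\em ETS Research Report Series}, 1988(1):i--50.
\bibitem[Kang et~al.(2024)]{review} Kang, H., Guo, Z., Liu, Z., and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.
\bibitem[Kang et~al.(2022)]{kang22} Kang, H., Lee, Y., Cai, T. T., and Small, D. S. (2022). Two robust tools for inference about causal effects with invalid instruments. {\em Biometrics}, 78:24--34.
\bibitem[Kang et~al.(2016)]{kang16} Kang, H., Zhang, A., Cai, T. T., and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. {\em J. Amer. Statist. Assoc.}, 111:132--144.
\bibitem[Klaassen(1989)]{klaassen} Klaassen, C. A. J. (1989). The asymptotic spread of estimators. {\em J. Statist. Plann. Inference}, 23:267--285. See also arXiv:2312.14728.
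\bibitem[Leeb and P\"otscher(2008)]{leeb} Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. {\em J. Econometrics}, 142:201--211.
\bibitem[Robins(1994)]{robins94} Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. {\em Comm. Statist. Theory Methods}, 23:2379--2412.
\bibitem[Robins and Rotnitzky(2001)]{rr} Robins, J. M. and Rotnitzky, A. (2001). Comment on a paper by P. J. Bickel and J. Kwon. {\em Statistica Sinica}, 11:920--936.
\bibitem[Rubin and van der Laan(2008)]{rubin} Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. {\em Int. J. Biostat.}, 4(1).
\bibitem[Small(2007)]{small} Small, D. S. (2007). Sensitivity analysis for instrumental variables regression with overidentifying restrictions. {\em J. Amer. Statist. Assoc.}, 102:1049--1058.
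\bibitem[Sun et~al.(2023)]{sun} Sun, B., Liu, Z., and Tchetgen Tchetgen, E. J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. {\em Biometrika}, 110:953--971. Theorem numbers and the simulation design refer to arXiv:2110.10615.
\bibitem[van der Vaart(1989)]{vdv89} van der Vaart, A. W. (1989). On the asymptotic information bound. {\em Ann. Statist.}, 17:1487--1500.
\bibitem[van der Vaart(1991)]{vdv91} van der Vaart, A. W. (1991). On differentiable functionals. {\em Ann. Statist.}, 19:178--204.
\bibitem[van der Vaart(1998)]{vdv98} van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.
\bibitem[Windmeijer et~al.(2019)]{wind} Windmeijer, F., Farbmacher, H., Davies, N., and Davey Smith, G. (2019). On the use of the lasso for instrumental variables estimation with some invalid instruments. {\em J. Amer. Statist. Assoc.}, 114:1339--1350.
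\bibitem[Yang et~al.(2026)]{yang} Yang, J. et al. (2026). Robust and adaptive causal inference under model uncertainty. arXiv:2612.37937.
\bibitem[Yu et~al.(2025)]{yu} Yu, M., Shi, X., and Tchetgen Tchetgen, E. J. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.
\bibitem[Zhang et~al.(2025)]{zhang} Zhang, D. et al. (2025). Constructive instrumental variable identification and inference with many weak interaction moments. arXiv:2504.13565.
\end{thebibliography}

\newpage
\begin{center}{\bf\Large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section*{Proof of Proposition 1}

If $T,\alpha\subseteq U$ have sizes $|U|-\gamma+1$ and $\gamma$, they intersect, so $\Delta_T$ annihilates $\F_\alpha$. Conversely, expanding $\prod_{k\in U}(\Delta_k+Q_k)$ gives the decomposition of \citet{hoeffding},
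\begin{equation}\label{eq:hoeff}
g=\sum_{T\subseteq U}\Delta_TQ_{U\setminus T}\,g .
\end{equation}
Under the condition in (i), the terms with $|T|>|U|-\gamma$ vanish. Every other term lies in $\F_{U\setminus T}$ with $|U\setminus T|\ge\gamma$, and hence in $\N(U)$. This proves (i).

For (ii), the $D_T$ with $T\subseteq[K]$ form an orthogonal basis, and $\F_\alpha$ is spanned by those with $T\cap\alpha=\emptyset$. A set $T$ misses some $\gamma$-subset of $U$ exactly when $|T\cap U|\le|U|-\gamma$. Part (iii) follows from $r\in\F_V\subseteq\N(U)$. \qed

\section*{Auxiliary results}

We use two standard facts about a local sequence with score $S$. First, its log likelihood ratio is $n^{1/2}\En S-E(S^2)/2+o_p(1)$ under $P$, so Le Cam's third lemma applies \citep[Lemma 25.14 and Theorem 6.6]{vdv98}. That lemma says that if a statistic and the likelihood ratio converge jointly under $P$ to $(B,\Lambda)$, then the statistic has limit law $E\{1(B\in\cdot)\Lambda\}$ under $P_n$. In particular, an estimator with influence function $\varphi$ is regular if and only if
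\begin{equation}\label{eq:regcrit}
n^{1/2}(\beta_n-\bs)\to E(\varphi S)\quad\text{for every local sequence.}
\end{equation}
Second, if $Ef^2$ and $\sup_nE_{P_n}f^2$ are finite, then
\begin{equation}\label{eq:mean}
n^{1/2}(E_{P_n}f-Ef)\to E(fS).
\end{equation}
Indeed, the left side is the inner product of $n^{1/2}(dP_n^{1/2}-dP^{1/2})$ and $f(dP_n^{1/2}+dP^{1/2})$. The first factor converges in $L_2$. The second is bounded in $L_2$ and converges in measure, hence weakly, to $2f\,dP^{1/2}$.

\begin{lemma}\label{le:prelim}
Suppose $\bs$ is identified at $P$. Let $\theta_k^Y,\theta_k^A$ be vectors in a Hilbert space with norm $|\cdot|$, such that $V(\beta,P)=\{k:\theta^Y_k=\beta\theta_k^A\}$ for all $\beta$. Put
\[
\rho(\beta)=\min_{|\alpha|=\gamma}\Big(\sum_{k\in\alpha}|\theta_k^Y-\beta\theta_k^A|^2\Big)^{1/2}.
\]
\begin{enumerate}
\item[(a)] For some $c>0$, $\rho(\beta)\ge c\min(|\beta-\bs|,1)$. If fewer than $\gamma$ of the $\theta_k^A$ vanish, then $\rho(\beta)\ge c|\beta-\bs|$.
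\item[(b)] Let $\widehat\rho$ be formed from $n^{1/2}$-consistent estimators of the vectors. Any minimizer $\widetilde\beta$ of $\widehat\rho$ over $|\beta|\le\log n$ satisfies $\widetilde\beta-\bs=O_p(n^{-1/2})$.
\item[(c)] Suppose $\theta^Y_{k,n}\to\theta^Y_k$, $\theta^A_{k,n}\to\theta^A_k$, $\beta_n$ is bounded, and $V_n=\{k:\theta^Y_{k,n}=\beta_n\theta^A_{k,n}\}$ has at least $\gamma$ elements. Then $\beta_n\to\bs$, and $V_n\subseteq V$ eventually.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum for $\alpha$ has the form $c_\alpha(\beta-b_\alpha)^2+c'_\alpha$, with $c_\alpha=\sum_{k\in\alpha}|\theta_k^A|^2$ and $c'_\alpha\ge0$. If $c'_\alpha=0$, identification forces $c_\alpha>0$ and $b_\alpha=\bs$. If $c_\alpha'>0$, the sum is bounded away from zero, and it dominates a positive multiple of $(\beta-\bs)^2$ when $c_\alpha>0$. This proves (a).

For (b), the triangle inequality gives $|\widehat\rho(\beta)-\rho(\beta)|\le O_p(n^{-1/2})(1+|\beta|)$ uniformly in $\beta$. Since $\widehat\rho(\widetilde\beta)\le\widehat\rho(\bs)$ for large $n$,
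\[
\rho(\widetilde\beta)\le O_p(n^{-1/2})(2+|\widetilde\beta|+|\bs|).
\]
Together with (a) and $|\widetilde\beta|\le\log n$, this gives consistency and then the rate. In (c), the triangle inequality gives $\rho(\beta_n)\to0$, so $\beta_n\to\bs$. For $k\notin V$, the vector $\theta^Y_{k,n}-\beta_n\theta^A_{k,n}$ then has a nonzero limit.
\end{proof}

Under Assumption~\ref{as:2} we apply the lemma to the Euclidean vectors
\[
\theta_k^Y(z)=\Pr(Z=z)^{1/2}\{E(Y\mid Z=z)-E(Y\mid Z_{-k}=z_{-k})\},
\]
with $\theta_k^A$ defined likewise. They converge along local sequences by \eqref{eq:mean}. Their sample versions are $n^{1/2}$-consistent, and $\widehat\rho^{\,2}$ is the criterion of Step 1.

The next lemma holds under either Assumption~\ref{as:2} or Assumption~\ref{as:3}. For large $M$, put
\begin{equation}\label{eq:u}
u=\frac{\varepsilon1(|\varepsilon|\le M)-E\{\varepsilon1(|\varepsilon|\le M)\mid Z\}}{E\{\varepsilon^21(|\varepsilon|\le M)\mid Z\}} .
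\end{equation}
Then $u$ is bounded, $E(u\mid Z)=0$ and $E(\varepsilon u\mid Z)=1$. Also $E(u^2\mid Z)\to1/\sigma^2(Z)$ uniformly as $M\to\infty$.

\begin{lemma}\label{le:path}
Let $\alpha\subseteq V$ have size $\gamma$, let $g\in\F_\alpha$ be bounded, and let $b\in\mathbb R$. Suppose $S$ is bounded, $ES=0$ and $E(\varepsilon S\mid Z)=bm+g$. Then there is a local sequence with score $S$ and $\beta_n=\bs+n^{-1/2}b$ for large $n$. If $E(S\mid Z)=0$, it leaves the law of $Z$ unchanged.
\end{lemma}

\begin{proof}
Write $J=bA+g(Z)$. For small $t$, define
\[
dP_t=\{1+tS+w_t(Z)u\}\,dP,\qquad w_t=\frac{t^2E(JS\mid Z)}{1-tE(Ju\mid Z)} .
\]
Since $w_t=O(t^2)$ uniformly, $P_t$ is a probability law with bounded density, and the path is differentiable in quadratic mean with score $S$. As $E(J\mid Z)=E(\varepsilon S\mid Z)$,
\[
E\{(\varepsilon-tJ)(1+tS+w_tu)\mid Z\}=w_t-t^2E(JS\mid Z)-tw_tE(Ju\mid Z)=0 .
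\]
Hence $E_{P_t}\{Y-(\bs+tb)A\mid Z\}=r+tg\in\F_\alpha$. Take $t=n^{-1/2}$. The last claim holds because $Z$ has density $1+tE(S\mid Z)$ relative to its law under $P$.
\end{proof}

\section*{Proof of Theorem 1}

Proposition~\ref{pr:space}(i) shows that \eqref{eq:cond} is equivalent to $m\notin\N(V)$, that is, to $\I(V)>0$.

\medskip\noindent{\it Necessity in (i), and part (iii).}
Let $\widehat\beta$ be regular, with limit $L$. If $(\beta',P)\in\U$, the constant sequences $(\bs,P)$ and $(\beta',P)$ are both local. Then $\widehat\beta$ converges in probability to both values, so $\beta'=\bs$. Thus $\bs$ is identified.

Take $g=\sum_\alpha g_\alpha$ with bounded $g_\alpha\in\F_\alpha$, where $\alpha$ runs over the $\gamma$-subsets of $V$. Define $(S_0,b_0)=(mu,1)$ and $(S_\alpha,b_\alpha)=(g_\alpha u,0)$, and let $j$ range over all these indices. By Lemma~\ref{le:path}, for each $j$ and each real $s$ there is a local sequence with score $sS_j$ and $\beta_n=\bs+n^{-1/2}sb_j$. Along a subsequence, $n^{1/2}(\widehat\beta-\bs)$ and the variables $n^{1/2}\En S_j$ converge jointly under $P$, to $B$ and a centered Gaussian vector $(W_j)$. Regularity and Le Cam's third lemma give
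\begin{equation}\label{eq:lecam}
L(x-sb_j)=E\big[1(B\le x)\exp\{sW_j-s^2E(S_j^2)/2\}\big]\qquad(x,s\in\mathbb R).
\end{equation}
Taking $j=0$ shows that $L$ is continuously differentiable. It also shows that $0<L<1$, since a value of $0$ or $1$ at one point would force that value everywhere. Differentiation at $s=0$ yields $b_jL'(x)=-E\{1(B\le x)W_j\}$. By linearity,
\[
L'(x)=-E\{1(B\le x)W\},\qquad W=W_0-\sum_\alpha W_\alpha\sim N(0,\omega^2),
\]
where $\omega^2=E\{(m-g)^2u^2\}$. This step does not require $(m-g)u$ to be the score of a sequence in the model.

Among events of probability $L(x)$, the integral of $-W$ is largest on a lower tail of $W$. Therefore
\[
L'(x)\le\omega\,\Phi'[\Phi^{-1}\{L(x)\}].
\]
Let $M\to\infty$ in \eqref{eq:u} and take the infimum over $g$. This replaces $\omega$ by $\I(V)^{1/2}$. If $\I(V)=0$, then $L$ is constant, which is impossible. Otherwise $\Phi^{-1}\circ L$ is Lipschitz with constant $\I(V)^{1/2}$, which gives \eqref{eq:spread}. The variance bound follows because the variance of $L$ equals $\frac12\iint\{L^{-1}(p')-L^{-1}(p)\}^2\,dp\,dp'$. All the sequences used here preserve the law of $Z$, so restrictions on that law do not affect the argument.

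\medskip\noindent{\it Part (ii).}
Suppose $\varphi$ satisfies \eqref{eq:regcrit}. Write $\varphi=h(Z)\varepsilon+\zeta$ with $h=E(\varphi\varepsilon\mid Z)/\sigma^2$, so that $E\zeta=0$ and $E(\zeta\varepsilon\mid Z)=0$. Choose bounded, centered $\zeta_l\to\zeta$ in $L_2$, and put $S_l=\zeta_l-E(\varepsilon\zeta_l\mid Z)u$. Lemma~\ref{le:path} applies to $S_l$ with $b=0$ and $g=0$, and $S_l\to\zeta$ in $L_2$. Hence $0=E(\varphi S_l)\to E\zeta^2$, so $\zeta=0$. Applying the lemma to $S=(bm+g)u$ now gives $E\{h(bm+g)\}=b$ for all $b$, all $\gamma$-subsets $\alpha$ of $V$ and all $g\in\F_\alpha$. Thus $h\in\HH(V)$ and $E(hA)=1$.

Conversely, take such an $h$ and any local sequence. Let $m_n=E_{P_n}(A\mid Z)$ and
\[
r_n=E_{P_n}(Y-\beta_nA\mid Z)=r+E_{P_n}(\varepsilon\mid Z)-(\beta_n-\bs)m_n .
\]
By Lemma~\ref{le:prelim}(c), eventually $V(\beta_n,P_n)\subseteq V$, so both $r_n$ and $r$ lie in $\N(V)$. Multiply by $h$ and take expectations under $P$ to obtain
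\[
(\beta_n-\bs)E(hm_n)=E\{hE_{P_n}(\varepsilon\mid Z)\}.
\]
By \eqref{eq:mean}, $m_n\to m$ and $n^{1/2}E_{P_n}(\varepsilon\mid Z)\to E(\varepsilon S\mid Z)$ in each cell. Hence \eqref{eq:regcrit} holds for $\varphi=h\varepsilon$.

Finally, let $h\in\HH(U)$ satisfy $E(hA)=1$. Then $1=\langle\sigma^2h,R_Um\rangle$, so $E(\sigma^2h^2)\I(U)\ge1$ by the Cauchy--Schwarz inequality. Equality holds at $h=R_Um/\{\sigma^2\I(U)\}$, which lies in $\HH(U)$. Consequently
\begin{equation}\label{eq:dual}
\min\{E(\sigma^2h^2):h\in\HH(U),\ E(hA)=1\}=1/\I(U),
\end{equation}
and the constraint set is empty exactly when $\I(U)=0$. Taking $U=V$ completes (ii).

Sufficiency in (i) follows from Theorem~\ref{th:est}, whose proof uses only part (ii). \qed

\section*{Proof of Corollary 1}

(i) Under independence, $E(Y-\bs A\mid Z_{-\alpha})=Q_\alpha r$, so $G_T=D_T(\varepsilon+\Delta_Tr)$. A set $T$ with $|T|>K-\gamma$ meets $V$, so $\Delta_Tr=0$ and $G=D\varepsilon$. Hence \eqref{eq:sunbound} is the minimum of $E(\sigma^2h^2)$ over $h$ in the span of $D$ with $E(hA)=1$. Apply Proposition~\ref{pr:space}(ii) and \eqref{eq:dual} with $U=[K]$.

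(ii) If $(\beta',P)\in\U$, then $(\beta'-\bs)m=r-r_{\beta'}\in\N([K])$. Since $m\notin\N([K])$, we get $\beta'=\bs$. The other claims hold because $\N([K])$ contains $\N(V)$ and every $\F_\alpha$ with $|\alpha|=\gamma$.

(iii) The identity is Pythagoras' theorem for the nested spaces $\N(V)\subseteq\N([K])$. If $v<K$, choose $T\subseteq V$ of size $v-\gamma+1\le K-\gamma$, and let $g=\prod_{k\in T}f_k(z_k)$ with each $f_k$ nonconstant. Then $g\in\N([K])$, while $\Delta_Tg\ne0$ shows that $g\notin\N(V)$. So the linear map $R_V-R_{[K]}$ is nonzero.

(iv) If $v=\gamma$, then $\N(V)=\F_V$. If $m$ belonged to $\F_V$, so would $r_\beta$ for every $\beta$, contradicting identification. \qed

\section*{Proof of Theorem 2}

Lemma~\ref{le:prelim}(b) gives $\widetilde\beta-\bs=O_p(n^{-1/2})$. Hence $\widehat r_{\widetilde\beta}-r=O_p(n^{-1/2})$, and $\widehat\sigma^2_{\widetilde\beta}\to\sigma^2$ in probability. The distance $d_{\widetilde\beta}(\widehat r_{\widetilde\beta},\F_k)$ is therefore $O_p(n^{-1/2})$ for $k\in V$, and has a positive limit for $k\notin V$. Thus $\Pr(\widehat V=V)\to1$. A weighted projection onto a fixed subspace is continuous in its positive weights, so $\widehat e\to R_Vm$ and $\|\widehat e\|^2_{\widetilde\beta}\to\I(V)>0$ in probability.

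When $\widehat V=V$, the residual $\widehat e$ is orthogonal to $r$ and to $\widehat m-\widehat e$ in $\langle\cdot,\cdot\rangle_{\widetilde\beta}$. It follows that
\[
\widehat\beta-\bs=\|\widehat e\|_{\widetilde\beta}^{-2}\sum_{z\in\mathcal Z}\frac{\widehat e(z)}{\widehat\sigma^2_{\widetilde\beta}(z)}\,\En\{\varepsilon1(Z=z)\}=\En\eff+o_p(n^{-1/2}),
\]
because each of the finitely many averages is $O_p(n^{-1/2})$. Regularity follows from Theorem~\ref{th:bound}(ii). \qed

\section*{Proof of Theorem 3}

{\it Part (i).} It suffices to show that every sequence $(\beta_n,P_n)\in\mathcal P(M)$, along any increasing sequence of sample sizes, has a subsequence on which the lower limit of the coverage is at least $1-\delta$. Let $m_n$ and $r_n$ be the corresponding regressions. Pass to a subsequence on which the valid set is a fixed $V$, and the cell probabilities and variances converge. Their limits are positive. In this part, $\langle\cdot,\cdot\rangle$, $d$ and $R_U$ refer to these limits.

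By the moment bounds and Lyapunov's theorem, $\xi_n=n^{1/2}(\widehat r_{\beta_n}-r_n)$ converges in distribution to a vector $\xi$ with independent $N\{0,\sigma^2(z)/\Pr(Z=z)\}$ entries. This vector is standard Gaussian for $\langle\cdot,\cdot\rangle$. Also $\widehat m-m_n=O_p(n^{-1/2})$, and the weights of $\langle\cdot,\cdot\rangle_{\beta_n}$ converge in probability to those of $\langle\cdot,\cdot\rangle$.

Pass to a further subsequence on which, for all $k$ and all $U$ with $|U|\ge\gamma$,
\[
n^{1/2}d(r_n,\F_k)/\lambda_n\to\tau_k\in[0,\infty],\qquad n^{1/2}\|R_Um_n\|/\lambda_n\to s_U\in[0,\infty].
\]
The empirical and limiting norms agree up to a factor $1+o_p(1)$, uniformly over functions. Hence
\[
n^{1/2}d_{\beta_n}(\widehat r_{\beta_n},\F_k)=\{1+o_p(1)\}\{n^{1/2}d(r_n,\F_k)+O_p(1)\}.
\]
After division by $\lambda_n$, this converges in probability to $\tau_k$. In the same way, $n^{1/2}\|\widehat R_{U,\beta_n}\widehat m\|_{\beta_n}/\lambda_n\to s_U$.

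Choose $x\in[1,2]$ different from all of the finitely many limits, and consider the test with $t=x\lambda_n$. With probability tending to one, it retains the fixed set $U=\{k:\tau_k<x\}$, and it uses (W) if $s_U<x$ and (S) if $s_U>x$. Since $\tau_k=0$ for $k\in V$, we have $U\supseteq V$.

If $s_U<x$, take a $\gamma$-subset $\alpha$ of $V$. Then $r_n\in\F_\alpha$, so $n\,d_{\beta_n}(\widehat r_{\beta_n},\F_\alpha)^2=d_{\beta_n}(\xi_n,\F_\alpha)^2$, which converges in distribution to $\chi^2_{\nu_\alpha}$. The acceptance probability has lower limit at least $1-\delta$.

If $s_U>x$, put $e_n=R_Um_n$, so that $n^{1/2}\|e_n\|\to\infty$. Pass to a subsequence on which $e_n/\|e_n\|\to e$; then $\|e\|=1$ and $R_Ue=e$. Since $\widehat R_{U,\beta_n}$ annihilates $m_n-e_n\in\N(U)$,
\[
\frac{\widehat e}{\|e_n\|}=\widehat R_{U,\beta_n}\left(\frac{e_n+\widehat m-m_n}{\|e_n\|}\right)\to e
\]
in probability. As $r_n\in\N(U)$, the signed statistic in (S) equals $\langle\widehat e,\xi_n\rangle_{\beta_n}/\|\widehat e\|_{\beta_n}$. It converges in distribution to $\langle e,\xi\rangle\sim N(0,1)$, so the acceptance probability tends to $1-\delta$. In either case, acceptance at this one threshold puts $\beta_n$ in $\mathcal C_n$.

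\medskip\noindent{\it Part (ii).} Now $P$ is fixed. Uniformly in $\beta$, we have $\max_z\widehat\sigma_\beta(z)\le O_p(1)(1+|\beta|)$. If $\beta\in\mathcal C_n$, then $d_\beta(\widehat r_\beta,\F_k)\le2\lambda_nn^{-1/2}$ for at least $\gamma$ indices, so $\widehat\rho(\beta)\le o_p(1)(1+|\beta|)$. The second bound of Lemma~\ref{le:prelim}(a) then gives $c|\beta-\bs|\le o_p(1)(1+|\beta|)$ uniformly over $\mathcal C_n$. Hence $\mathcal C_n\subseteq[\bs-\eta_n,\bs+\eta_n]$ with probability tending to one, for some deterministic $\eta_n\to0$.

The empirical weights converge uniformly on this interval. With probability tending to one, the following therefore hold for all such $\beta$ and all $t\in[\lambda_n,2\lambda_n]$. The retained set $U$ is contained in $V$. If $|U|\ge\gamma$, branch (S) is used exactly when $\I(U)>0$, because $\|\widehat e\|_\beta\to\I(U)^{1/2}$, and $\|\widehat e\|_\beta=O_p(n^{-1/2})$ when $\I(U)=0$.

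Write $b=n^{1/2}(\beta-\bs)$ and $\xi_n=n^{1/2}(\widehat r_{\bs}-r)=O_p(1)$. Then $n^{1/2}\widehat r_\beta=n^{1/2}r+\xi_n-b\widehat m$, and $r\in\F_\alpha$ for every $\alpha\subseteq V$. Acceptance in (W) implies $|b|\,d_\beta(\widehat m,\F_\alpha)\le O_p(1)$ for some $\alpha$ of size $\gamma$. Here $d(m,\F_\alpha)>0$, since fewer than $\gamma$ candidates are irrelevant. Acceptance in (S) means
\begin{equation}\label{eq:score}
\left|\frac{\langle\widehat e,\xi_n\rangle_\beta}{\|\widehat e\|_\beta}-b\|\widehat e\|_\beta\right|\le q,
\end{equation}
with $\|\widehat e\|_\beta\to\I(U)^{1/2}>0$. In both cases $|b|=O_p(1)$, uniformly.

\medskip\noindent{\it Part (iii).} Fix $b_{\max}<\infty$. With probability tending to one, for all $|b|\le b_{\max}$ and all thresholds in the window, $U=V$ and branch (S) is used. By Theorem~\ref{th:est}, $n^{1/2}(\widehat\beta-\bs)=\langle R_Vm,\xi_n\rangle/\I(V)+o_p(1)$. The left side of \eqref{eq:score} is therefore $\{n\I(V)\}^{1/2}|\widehat\beta-\beta|+o_p(1)$, uniformly over $|b|\le b_{\max}$. This proves both inclusions on that range. By (ii) and Theorem~\ref{th:est}, the range contains all three sets with probability arbitrarily close to one when $b_{\max}$ is large. \qed

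\section*{Proof of Theorem 4}

Write $\|\cdot\|_2$ for the unweighted $L_2(P)$ norm, which is equivalent to $\|\cdot\|$ on functions of $Z$. Under independence, the $Q_k$ are commuting orthogonal projections in $L_2$. By \eqref{eq:hoeff},
\[
\Pi=\sum_{T\subseteq V,\,|T|>v-\gamma}\Delta_TQ_{V\setminus T}=\sum_{T\subseteq V}c_TQ_T
\]
is the orthogonal projection with kernel $\N(V)$ and range $\HH(V)$. The integers $c_T$ depend only on $V$ and $\gamma$. Thus $\N(V)$ is closed, and \eqref{eq:cond} is again equivalent to $\I(V)>0$. The function $m$ is bounded, and sums of bounded $g_\alpha\in\F_\alpha$ are dense in $\N(V)$. The proofs of necessity in Theorem~\ref{th:bound}(i) and of part (iii) therefore apply as written. It remains to construct the estimator.

Enumerate as $f_1=0,f_2,\dots$ the rational linear combinations of indicators of boxes in $\mathbb R^K$ with rational or infinite endpoints. Insert zeros so that $\sup|f_j|\le j$. This dictionary is dense in $L_2$ for every law of $Z$, and its members that do not involve $z_V$ are dense in $\F_V$. Use the first $n_0=\lceil n^{1/2}\rceil$ observations as a pilot sample. Primes denote independent copies.

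\medskip\noindent{\it Screening.} Let $\theta_k^Y$ be the mean of the $\ell_2$-valued variable
\[
\big(2^{-j}Y\{f_j(Z)-f_j(Z_k',Z_{-k})\}\big)_{j\ge1},
\]
whose norm is at most a constant times $|Y|$. Define $\theta_k^A$ likewise. The $j$th entry of $\theta_k^Y-\beta\theta_k^A$ is $2^{-j}E(f_j\Delta_kr_\beta)$, so this vector vanishes exactly when $r_\beta\in\F_k$. Averages over disjoint pairs of pilot observations are $n_0^{1/2}$-consistent for these means. Lemma~\ref{le:prelim}(b), with $n_0$ in place of $n$, gives $\widetilde\beta=\bs+O_p(n_0^{-1/2})$. Hence
\[
\widehat V=\{k:|\widehat\theta^Y_k-\widetilde\beta\,\widehat\theta_k^A|\le n_0^{-1/4}\}
\]
equals $V$ with probability tending to one. The remaining steps are carried out with $\widehat V$, returning zero if a step is undefined. We may analyze them with $V$ in its place.

\medskip\noindent{\it Nuisance functions.} We choose these by minimizing a variance criterion, in the spirit of \citet{rubin}. For dictionary members $f$ and $g$, with $g$ not involving $z_V$, put
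\[
\Gamma(f,g)=E\big[\{1+(\Pi f)^2\}(Y-\bs A-g)^2-2A\,\Pi f+(f-\Pi f)^2\big].
\]
Let $h^\ast=R_Vm/\sigma^2\in\HH(V)$. Since $E(A\,\Pi f)=E(\sigma^2h^\ast\Pi f)$, we have $\Gamma(f,g)=E\sigma^2-\I(V)+\mathcal E(f,g)$, where
\[
\mathcal E(f,g)=E\{\sigma^2(\Pi f-h^\ast)^2\}+E[\{1+(\Pi f)^2\}(r-g)^2]+\|f-\Pi f\|_2^2 .
\]
The infimum of $\mathcal E$ is zero: first take $f$ close to $h^\ast$, and then, as $\Pi f$ is bounded, take $g$ close to $r$.

Define $\kappa_f(z,z')=\sum_Tc_Tf(z'_T,z_{-T})$, so that $E\kappa_f(z,Z')=\Pi f(z)$. To estimate $\Gamma$, expand $(f-\Pi f)^2$, and replace $\Pi f$ by $\kappa_f(Z,Z')$, $(\Pi f)^2$ by $\kappa_f(Z,Z')\kappa_f(Z,Z'')$, and $\bs$ by $\widetilde\beta$. Then average over disjoint triples of pilot observations. Let $(\widehat f,\widehat g)$ minimize the result among admissible pairs from the first $\lceil\log n\rceil$ dictionary members.

Each summand is a quadratic in $\widetilde\beta$ whose coefficients have second moments $O(\log^8n)$, and there are $O(\log^2n)$ pairs. By Chebyshev's inequality, a union bound and the rate for $\widetilde\beta$, the estimation error is $o_p(1)$ uniformly over the pairs. Thus $\mathcal E(\widehat f,\widehat g)=o_p(1)$.

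\medskip\noindent{\it Asymptotic linearity.} Let $\widehat\beta$ be the root of the average of
\[
\kappa_{\widehat f}(Z_i,Z_l)\{Y_i-\beta A_i-\widehat g(Z_i)\}
\]
over ordered pairs $i\ne l$ of observations outside the pilot sample. Condition on the pilot sample. At $\beta=\bs$, this $U$-statistic has mean $E\{(\Pi\widehat f)(r-\widehat g)\}=0$, because $r-\widehat g\in\N(V)$. The linear term of its Hoeffding decomposition is the average of $\phi_{\widehat f,\widehat g}$, where
\[
\phi_{f,g}(O)=\Pi f(Z)\{\varepsilon+(r-g)(Z)\}+\sum_Tc_TE\{f(Z_T,Z'_{-T})(r-g)(Z')\mid Z\}.
\]
The degenerate remainder has variance $O(n^{-2}\log^4n)$. Since $(Z_T,Z'_{-T})$ has the law of $Z$, the Cauchy--Schwarz inequality bounds the $L_2$ norm of the last sum by $\sum_T|c_T|\,\|f\|_2\|r-g\|_2$. When $\mathcal E(f,g)\to0$, the norm $\|f\|_2$ stays bounded, and consequently
\begin{equation}\label{eq:conv}
\|\phi_{f,g}-h^\ast\varepsilon\|_2\to0,\qquad E(A\,\Pi f)\to\I(V).
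\end{equation}
By the conditional Chebyshev inequality and $n_0=o(n)$, the $U$-statistic at $\bs$ equals $\En(h^\ast\varepsilon)+o_p(n^{-1/2})$. Its slope in $\beta$ has conditional mean $-E(A\,\Pi\widehat f)$ and variance $O(n^{-1}\log^2n)$, so the slope converges to $-\I(V)$. Hence $\widehat\beta$ has influence function $h^\ast\varepsilon/\I(V)=\eff$.

\medskip\noindent{\it Regularity.} Take a local sequence with score $S$. Convergence in total variation and the bounded second moments imply that $\theta^Y_k$ and $\theta^A_k$ converge along it. By Lemma~\ref{le:prelim}(c), eventually $V(\beta_n,P_n)\subseteq V$. Fix dictionary members $f,g$ as above. The instruments are independent under $P_n$, so integrating $\kappa_f$ over its second argument gives the projection of $f$ onto $\HH(V)$ for $P_n$. Therefore
\[
E_{P_n\otimes P_n}[\kappa_f(Z,Z')\{Y-\beta_nA-g(Z)\}]=0 .
\]
Apply \eqref{eq:mean} to $P_n\otimes P_n$, whose score is $S(O)+S(O')$. Whenever $E(A\,\Pi f)\ne0$, this gives
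\[
n^{1/2}(\beta_n-\bs)\to E(\phi_{f,g}S)/E(A\,\Pi f).
\]
The left side does not depend on $(f,g)$. Letting $\mathcal E(f,g)\to0$ and using \eqref{eq:conv} identifies the limit as $E(\eff S)$. Thus \eqref{eq:regcrit} holds, and $\widehat\beta$ is regular. \qed

\end{document}
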